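# Memory bounds for exact top-*K* frequent itemsets in a sliding window of i.i.d. transactions

Claude

*Autonomous unpublished manuscript*

**Abstract** Wong and Fu mine the top $K$ $l$-itemsets of a stream with about $C/s$ entries, where $C$ is the number of $l$-subsets of a longest transaction and $s$ is the $K$-th largest support. The failure probability $\delta$ enters their bound only through $\ln(1/\delta)$. For a sliding window of $n_B$ batches they keep one pool per batch and give no guarantee. We study the exact sliding-window problem for independent, identically distributed transactions. We prove that $(C/s)\min\{n_B,K^2/\delta^2\}$ bits suffice, up to logarithmic factors. The same amount is necessary, up to logarithmic factors, even for an algorithm that knows the distribution. The lower bound assumes small $\delta$, $s\le1/2$, a polynomially long window, a minimum that is at least logarithmic, and either $2K\le C$, or $l=1$ and $2K\le C/s$. The algorithm rests on a stability theorem. For every distribution, sliding a window of length $m$ by $h$ steps changes its top $K$ among $N$ itemsets (ties broken by a fixed order) with probability $O(K\ln N\sqrt{h/m})$.

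**Keywords** Data stream · Top-*K* frequent itemsets · Sliding window · Space lower bound · Noise stability

## 1. Introduction

A stream mining algorithm sees each transaction once and can keep only a summary. When old data loses its value, the summary should describe a window of recent transactions. The algorithm must then undo the effect of transactions that it no longer stores.

Wong and Fu (2006) study top-$K$ itemset mining in both settings. For a whole stream of independent transactions, their Theorem 3 bounds the number of stored entries by $O((C+\ln(2/\delta))/s_K)$. Here $C=\binom{s_T}{l}$, $s_T$ is the maximum transaction size, and $s_K$ is the observed $K$-th support.

For a window, their Section 7 adds a local pool for each of the $n_B$ batches. They note that their analysis does not carry over, and they report experiments in which the answer is usually perfect. This leaves two questions. Is a pool for every batch necessary? Can the logarithmic dependence on $\delta$ be kept, at least under their independence assumption? We fix one itemset size $l$ and consider the following problem.

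**Problem W:** Transactions of at most $s_T$ items are drawn independently from one distribution. They arrive in batches of $R$, and the window consists of the last $m=n_BR$ transactions. At the end of every batch from time $m$ on, output a *top-$K$ list* of the window. This is a set of $K$ $l$-itemsets such that no omitted $l$-itemset occurs in the window more often than a listed one.

An algorithm is *$\delta$-correct* if each single output is right with probability at least $1-\delta$. The case $R=1$ is eager evaluation, and larger $R$ gives the lazy evaluation used by Wong and Fu.

Our results are the following.

1. In the parameter range of Theorem 1, every $\delta$-correct algorithm needs
$$\Omega\left(\frac Cs\cdot\frac{\min\{n_B,K^2/\delta^2\}}{\ln(C/(s\delta))}\right)$$
bits on some distribution whose $K$-th support is of order $s$.
2. For every distribution, the top-$K$ list with fixed tie-breaking changes in $h\le m$ steps with probability at most $400K\ln N\sqrt{h/m}$ (Theorem 2). No gap between supports is assumed, and itemsets may be correlated in any way.
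3. An algorithm that is not told $s$ is $\delta$-correct and matches the lower bound up to logarithmic factors (Theorems 3 and 4).

## 2. Lower bound versus upper bound

We use the following symbols. "Itemset" always means $l$-itemset.

| Symbol | Meaning |
|---|---|
| $N$ | number of itemsets over the item universe, with $1\le K<N$ |
| $a_X(t)$ | 1 if transaction $t$ contains $X$, and 0 otherwise |
| $s(X)$ | the support $E[a_X(t)]$ |
| $f(X)$ | number of occurrences of $X$ in the window under discussion |

The lower bound counts only the bits carried from one batch to the next. The algorithm may know the distribution and the time, read a random string for free, and use unlimited space inside a batch. It cannot read its earlier outputs. The upper bound counts all storage, and its algorithm knows neither the distribution nor $s$.

Ignoring factors polynomial in $\log N$, $\log m$ and $\log(1/\delta)$, the picture is as follows. The last two rows are tight in the range where Theorem 1 gives a nonzero bound.

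| Task | Memory |
|---|---|
| whole stream of length $m$ | at most $C/s$ |
| window with $n_B\le K^2/\delta^2$ | $n_B\cdot C/s$ |
| window with $n_B\ge K^2/\delta^2$ | $(K^2/\delta^2)\cdot C/s$ |

So a pool for every batch is essentially necessary until $n_B$ reaches about $K^2/\delta^2$, and further pools are unnecessary. When there are that many batches, the dependence on $1/\delta$ is quadratic, compared with logarithmic for the whole stream.

## 3. Memory lower bound

The idea is that a near tie at rank $K$ is much more likely than $\delta$. Shortly after a given moment, the pair involved in that tie is decided almost entirely by data that arrives later. The algorithm must therefore be ready for most pairs, and for many positions of the left end of the window.

Throughout this section, let $0<s\le1/2$ and $0<\delta\le1/1600$. Assume one of the following:

- (a) $2K\le C$;
- (b) $l=1$ and $2K\le s_T/s$.

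Assume also that $m\ge(C/(s\delta))^{c_0}$ for a large absolute constant $c_0$. Put $\lambda=\ln(C/(s\delta))$.

A quantity is *negligible* if it is at most $(C/(s\delta))^{O(1)}m^{-\Omega(1)}$, with absolute constants in the exponents. By the choice of $c_0$, each of the finitely many negligible quantities below is smaller than any required constant times any required fixed power of $s\delta/C$.

**The distribution.** There are $H=Gg$ itemsets of positive support, in $G$ groups of size $g\ge2K$.

In case (a), take $G=\lfloor1/(2s)\rfloor$ disjoint blocks of $s_T$ items. A group consists of the $g=C$ itemsets inside one block. Each stream position receives a uniform *label* in $\{1,\dots,G\}$. Independently, with probability $\theta=m^{-3/4}$, it is *marked* with a uniform one of the $H$ itemsets. An unmarked transaction is the whole block named by its label. A marked transaction is the itemset with which it is marked.

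In case (b), take $G=1$ and $g=\lfloor s_T/s\rfloor$ items. A transaction is a uniform set of $s_T$ items.

In both cases $C/(4s)\le H\le C/s$, and the $H$ itemsets have a common support in $[s,4s]$. The law of $(a_X(t))_X$ is invariant under permutations within a group and under permutations of the groups.

A *pair* means an ordered pair of distinct itemsets in one group. For a pair $(X,Y)$, let $\sigma^2$ be the probability that a transaction contains $X$ but not $Y$. This is $\theta/H$ in case (a) and at least $1/(2H)$ in case (b). Hence $\sigma^2m\ge m^{1/4}/(2H)$. Set
$$u=1600\,\delta\le1,\qquad \eta=\frac{u\sigma\sqrt m}{K}.$$
Note that $1/\eta$ is negligible.

**Definition 1.** For a window and a pair $(X,Y)$, the event $Q^{XY}$ says that:

- exactly $K-1$ of the $H$ itemsets are more frequent than $X$;
- $0<f(X)-f(Y)\le\eta$;
- the remaining $H-K-1$ itemsets are less frequent than $Y$.

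These events are disjoint, and by symmetry they have a common probability $p$. On $Q^{XY}$ the top-$K$ list is unique, contains $X$, and omits $Y$.

### 3.1. Analysis

We use the Berry–Esseen theorem and the following result of Zhai (2018). Let $v_1,\dots,v_m$ be i.i.d. centered vectors in $\mathbb R^d$ of norm at most $\beta$, with $m\ge2$. Then $m^{-1/2}\sum v_i$ can be coupled to a centered Gaussian of the same covariance with root mean square distance $O(\sqrt d\,\beta\ln m/\sqrt m)$.

**Lemma 1.** *The events $Q^{XY}$ have total probability at least $80\delta$. In particular, $\ln(1/p)\le2\lambda$.*

**Proof:** Let $Z_1,\dots,Z_g$ be independent standard normal variables, with order statistics $Z_{(1)}>\dots>Z_{(g)}$. If $Z_{(K+1)}<-1$, then at least $g/2$ of the variables are below $-1$. By Markov's inequality this has probability less than $1/3$.

Given $Z_{(K+1)}=z\ge-1$, the $K$ larger values are independent normal variables conditioned to exceed $z$. The normal hazard rate exceeds $1/4$ on $[-1,\infty)$. Therefore
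$$\Pr\left[Z_{(K)}-Z_{(K+1)}\le\frac u{2K}\right]\ge\frac23\left(1-e^{-u/8}\right)\ge\frac u{13}.$$

Fix a group. Let $v(t)$ be the vector $(a_X(t))_X$ over this group, minus the average of its coordinates. It is centered and has norm at most $\sqrt g$. By symmetry its covariance is that of $\sigma(Z_X-\bar Z)_X$, where $\bar Z$ is the average of the $Z_X$.

Let $\zeta=m^{-1/16}\le u/(2K)$. Zhai's theorem and Markov's inequality give a coupling in which
$$\left|\frac{f(X)-f(Y)}{\sigma\sqrt m}-(Z_X-Z_Y)\right|\le\zeta$$
for all pairs of the group, except with probability $O(H^3m^{-1/8}\ln^2m)$. Also, all $|Z_X-Z_Y|$ exceed $\zeta$, except with probability $g^2\zeta$. Both exceptional probabilities are negligible.

Call a group *close* if its frequencies are distinct and its $K$-th and $(K+1)$-th largest frequencies differ by at most $\eta$. We have shown that a fixed group is close with probability at least $u/13$ minus a negligible term. In case (b), closeness implies some $Q^{XY}$.

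In case (a), closeness depends only on the marks. Consider the group whose label is most common in the window, breaking ties by index. Labels and marks are independent, so this group is close with the same probability as a fixed one.

The window has at most $m^{3/8}$ marks, except with probability $m^{-1/8}$. By Berry–Esseen, two given label counts are within $2m^{3/8}$ of each other with probability $O(\sqrt G\,m^{-1/8})$. So, up to a negligible probability, every itemset of the chosen group is more frequent than every itemset outside it. Closeness of this group then implies some $Q^{XY}$.

In both cases the total probability is at least $u/20=80\delta$. There are at most $H^2$ pairs, so $p\ge80\delta/H^2\ge(s\delta/C)^2$. □

The next lemma is the standard entropy argument used in parallel repetition (Raz, 1998).

**Lemma 2.** *Fix $n\le m/(1601\lambda)$ consecutive positions of the window. Conditioning on $Q^{XY}$ changes the law of the transactions at these positions by at most $1/40$ in total variation.*

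**Proof:** The conditioned window has relative entropy $\ln(1/p)$ with respect to the unconditioned one, and its law is exchangeable. The window contains $\lfloor m/n\rfloor\ge1600\lambda$ disjoint sets of $n$ positions. Relative entropy with respect to a product measure is superadditive. So each set has relative entropy at most $2\lambda/(1600\lambda)=1/800$. Pinsker's inequality gives the claim. □

Now fix a $\delta$-correct algorithm that carries at most $S$ bits between batches. Let $A$ be the first $m$ transactions and $B$ the later ones. Let $M$ consist of the state at time $m$ together with the random string. The mutual information $I(A;M)$ is at most $S$ bits.

Draw $A'$ from the conditional law of $A$ given $M$, independently of everything else given $M$. Then $(A',M,B)$ has the same law as $(A,M,B)$. Every output after time $m$ is a function of $(M,B)$. So it is right for the stream $A'B$ with probability at least $1-\delta$, just as it is for $AB$.

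Let $h$ be the least multiple of $R$ that is at least $625u^2m/K^2$, and put
$$k=\left\lfloor\frac{m}{1601\lambda h}\right\rfloor.$$
For $1\le j\le k$, *segment* $j$ consists of positions $m-jh+1,\dots,m-(j-1)h$. The time $2m-jh$ ends a batch. The window at that time consists of segments $1,\dots,j$ and a prefix of $B$.

For a pair $(X,Y)$, let $\Delta_j$ be the sum of $a_X-a_Y$ over segments $1,\dots,j$ of $A$. Define $\Delta'_j$ in the same way from $A'$, and put $\Delta_0=\Delta_0'=0$.

**Lemma 3.** *For each $j\le k$, the average over pairs of $\Pr[|\Delta'_j-\Delta_j|>\eta]$ is at most $1/10$.*

**Proof:** Let $Q^{XY}$ refer to the window of $AB$ at time $2m-jh$. Let $E^{XY}$ be the event $\Delta'_j-\Delta_j<-\eta$.

Suppose that both events hold. A right answer for $AB$ contains $X$ and omits $Y$. In the window of $A'B$, however, $Y$ is strictly more frequent than $X$. So the output is wrong for one of the two streams. By disjointness,
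$$\sum_{(X,Y)}\Pr[Q^{XY}\cap E^{XY}]\le2\delta.$$
By Lemma 1, the average of $\Pr[E^{XY}\mid Q^{XY}]$ is at most $1/40$.

The part of $A$ before segment $j$ is independent of the window. By Lemma 2, conditioning on $Q^{XY}$ therefore changes the law of $A$ by at most $1/40$. Given $A$, the variables $(M,A')$ are independent of $B$, so the law of $(A,A')$ also changes by at most $1/40$. Hence the average of $\Pr[E^{XY}]$ is at most $1/20$.

Finally, $E^{YX}$ is the event $\Delta'_j-\Delta_j>\eta$ for the pair $(X,Y)$. Adding the two bounds proves the lemma. □

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $0<s\le1/2$, $0<\delta\le1/1600$ and $m\ge(C/(s\delta))^{c_0}$. Suppose that $2K\le C$, or that $l=1$ and $2K\le s_T/s$. Then there is a distribution of transactions of size at most $s_T$, over at most $s_T/s$ items and with $K$-th largest support in $[s,4s]$, on which every $\delta$-correct algorithm needs at least*
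$$\frac{C}{64s}\left\lfloor\frac{c_1\min\{n_B,\;K^2/\delta^2\}}{\ln(C/(s\delta))}\right\rfloor\ \text{bits}.$$

**Proof:** We may assume $k\ge1$, because we show below that $k$ is at least the floor in the statement.

For a pair, let $\xi_j=\Delta_j-\Delta_{j-1}$ and $\xi'_j=\Delta'_j-\Delta'_{j-1}$. The variable $\xi_j$ is a sum of $h$ independent symmetric variables in $\{-1,0,1\}$, each of variance $2\sigma^2$. Since $\sigma\sqrt h\ge25\eta$, Berry–Esseen gives
$$\Pr[|\xi_j|\le2\eta]\le\frac{2}{25\sqrt\pi}+O(1/\eta)\le\frac1{20}.$$
By Lemma 3, $|\xi_j'-\xi_j|>2\eta$ has average probability at most $1/5$.

Let $y_j$ and $y'_j$ be the signs of $\xi_j$ and $\xi'_j$, using a fresh fair coin when the value is zero. The two bounds show that $\Pr[y_j\ne y'_j]$ is at most $1/4$ on average over pairs and over $j$.

Choose $\lfloor g/2\rfloor$ disjoint pairs at random in each group. For some choice, the average error over the chosen pairs and all $j$ is still at most $1/4$. Fix that choice, and let $y,y'$ be the resulting sign vectors. They have at least $Hk/3$ coordinates.

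Exchanging the indicators of $X$ and $Y$ throughout one segment, and reversing the corresponding coin, preserves the law of all indicators and coins. It flips exactly one coordinate of $y$. Hence $y$ is uniform.

The sequence $y,A,M,A',y'$ is a Markov chain. Let $\mathrm{ent}$ denote binary entropy. Data processing, Fano's inequality for each coordinate, and concavity of $\mathrm{ent}$ give
$$S\ge I(A;M)\ge I(y;y')\ge\frac{Hk}3\bigl(1-\mathrm{ent}(1/4)\bigr)\ge\frac{Hk}{16}\ge\frac{Ck}{64s}.$$
Finally, $h/m\le1/n_B+625u^2/K^2=O(1/\min\{n_B,K^2/\delta^2\})$. So $k$ is at least the floor in the statement for a suitable $c_1$. □

### 3.2. Discussion

Wong and Fu also output every itemset tied with the $K$-th. Theorem 1 holds for that convention too. Lemma 3 uses only two facts about a right answer: it separates $X$ from $Y$ on $Q^{XY}$, and it never prefers a less frequent itemset to a more frequent one.

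Their experiments measure recall. Suppose an algorithm outputs $K$ itemsets and has expected recall at least $1-\delta$ against the nearest top-$K$ list. By Markov's inequality it is $K\delta$-correct. If $K\delta\le1/1600$, Theorem 1 therefore applies with $1/\delta^2$ in place of $K^2/\delta^2$.

## 4. Checkpoint algorithm

The algorithm selects a pool of candidates from a short prefix and counts them exactly. It saves the counts at evenly spaced checkpoints, as in block summing over slack windows (Ben Basat et al., 2018). Between checkpoints it repeats its last answer. The main task is to prove that this stale answer is still exactly right.

Fix an order on the itemsets for breaking ties. For a sequence $x$ of transactions, let $T(x)$ be the set of the first $K$ itemsets by decreasing frequency. Put
$$\Lambda=\lceil64\ln(8N/\delta)\rceil,\qquad h_0=m\left(\frac{\delta}{800K\ln N}\right)^2,\qquad h^*=R\,(1+\lfloor h_0/R\rfloor).$$

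**Algorithm 1** Checkpoint algorithm for a sliding window

1. Store transactions until $K$ itemsets have each occurred at least $\Lambda$ times. Call this time $n_0$.
2. If this has not happened by time $m$, keep the last $m$ transactions from then on, answer from them, and skip the remaining steps.
3. Let $F$ be the set of itemsets that occur at least $\Lambda/16$ times up to time $n_0$.
4. For $X\in F$, maintain its number of occurrences $c_X(\tau)$ up to time $\tau$, modulo $m+1$. Save a copy of the counters at times $0,h^*,2h^*,\dots$. Compute the copies due by time $n_0$ from the stored transactions, and then drop those transactions.
5. At time $m+jh^*$, rank $F$ by $(c_X(m+jh^*)-c_X(jh^*))\bmod(m+1)$, and let the current list be the first $K$. Delete the copy made at time $jh^*$.
6. At the end of every batch from time $m$ on, output the current list.

### 4.1. Analysis

In this subsection the distribution is arbitrary, and $L=\ln N\ge\ln2$. A transaction *separates* $X$ and $Y$ if it contains exactly one of them. Let $d(X,Y)$ be the probability of this event. It satisfies the triangle inequality.

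Itemsets may compete at many different distances. The first lemma gives each itemset a single weight function that handles all distances at once, at a total cost of $\ln N$.

**Lemma 4.** *There are functions $W_X$ from transactions to $[0,m]$ with $E[W_X(t)]\le L$ such that, whenever $t$ separates $X$ and $Y$,*
$$W_X(t)+W_Y(t)\ge\frac{m}{1+2m\,d(X,Y)}.$$

**Proof:** For $\beta\ge0$, define a probability distribution on itemsets $V$ by
$$\nu_{X,\beta}(V)=\frac{e^{-\beta d(X,V)}}{z_X(\beta)},\qquad z_X(\beta)=\sum_Ve^{-\beta d(X,V)}.$$
Let
$$W_X(t)=\int_0^m\nu_{X,\beta}\{V:t\text{ separates }X\text{ and }V\}\,d\beta.$$
The expectation of the integrand is $\sum_V\nu_{X,\beta}(V)d(X,V)=-(\ln z_X)'(\beta)$. Since $z_X(0)=N$ and $z_X(m)\ge1$, we get $E[W_X]\le L$.

Let $q=d(X,Y)$. The triangle inequality gives $\nu_{Y,\beta}\ge e^{-2\beta q}\nu_{X,\beta}$. If $t$ separates $X$ and $Y$, then it separates every $V$ from exactly one of them. So the two integrands add up to at least $e^{-2\beta q}$. Finally, $\int_0^me^{-2\beta q}d\beta\ge m/(1+2mq)$. □

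Let $x=(t_1,\dots,t_m)$ be an i.i.d. sample, and let $x^{-i}$ be $x$ with $t_i$ deleted. Let $\kappa$ be the number of indices $i$ with $T(x^{-i})\ne T(x)$.

**Lemma 5.** $E\sqrt\kappa\le43KL$.

**Proof:** For each $i$, match the members of $T(x)\setminus T(x^{-i})$ one-to-one with those of $T(x^{-i})\setminus T(x)$. Call each resulting triple $(i,X,Y)$ a *swap*, where $X\in T(x)$. Let $J$ be the number of swaps, so that $\kappa\le J\le Km$.

In a swap, deleting $t_i$ moves $X$ behind $Y$. Hence
$$a_X(t_i)=1,\qquad a_Y(t_i)=0,\qquad 0\le f(X)-f(Y)\le1.$$

Let $\psi_X$ be any functions of a transaction that have mean zero. Since $T(x^{-i})$ is independent of $t_i$,
$$E\sum_{\text{swaps}}\bigl(\psi_X(t_i)-\psi_Y(t_i)\bigr)=E\sum_{X\in T(x)}\sum_i\psi_X(t_i)\le K\,E\max_X\sum_i\psi_X(t_i).\tag{1}$$

*Step 1: the number of swaps.* Take $\psi_X=a_X-s(X)$, and let $U=\max_X|f(X)-ms(X)|$. Hoeffding's maximal inequality gives $EU\le\sqrt{(m/2)\ln(2N)}\le\sqrt{mL}$.

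Each swap contributes $1-(s(X)-s(Y))\ge1-(1+2U)/m$ to the left side of (1). As $J\le Km$, we obtain $EJ-K(1+2EU)\le K\,EU$. Thus
$$EJ\le5K\sqrt{mL}.\tag{2}$$

*Step 2: a weighted count.* Take $\varphi_X=(2a_X-1)\sqrt{W_X}$ and $\psi_X=\varphi_X-E\varphi_X$. By Lemma 4, $|E\varphi_X|\le\sqrt L$, the variance of $\psi_X$ is at most $L$, and $|\psi_X|\le2\sqrt m$. Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2) gives
$$E\max_X\sum_i\psi_X(t_i)\le\sqrt{2mL\cdot L}+\tfrac23\sqrt m\,L\le3L\sqrt m.$$
Each swap now contributes
$$\sqrt{W_X(t_i)}+\sqrt{W_Y(t_i)}-E\varphi_X+E\varphi_Y\ \ge\ \sqrt{\frac m{1+2m\,d(X,Y)}}-2\sqrt L.$$
Let $\Sigma$ be the sum of $(1+2m\,d(X,Y))^{-1/2}$ over all swaps. From (1) and (2),
$$E\Sigma\le3KL+10KL=13KL.\tag{3}$$

*Step 3: from distances to $\kappa$.* Let $n(X,Y)$ be the number of transactions of $x$ that separate $X$ and $Y$. Consider a swap $(i,X,Y)$. Deleting any transaction that contains $X$ but not $Y$ also moves $X$ behind $Y$, and so changes $T$. There are therefore at most $\kappa$ such transactions. Since $f(X)\ge f(Y)$, it follows that $n(X,Y)\le2\kappa$.

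Let $D=\max_{X,Y}\bigl(m\,d(X,Y)/2-n(X,Y)\bigr)$. Taking $X=Y$ shows that $D\ge0$. We have
$$Ee^{-n(X,Y)}=\bigl(1-(1-e^{-1})d(X,Y)\bigr)^m\le e^{-m\,d(X,Y)/2}.$$
So $Ee^D\le N^2$, and $ED\le2L$.

Every swap has $2m\,d(X,Y)\le8\kappa+4D$. Hence $\Sigma\ge\kappa/\sqrt{1+8\kappa+4D}$. If $\kappa\ge1+4D$, this is at least $\sqrt\kappa/3$. In all cases, then, $\sqrt\kappa\le3\Sigma+\sqrt{1+4D}$. By (3),
$$E\sqrt\kappa\le39KL+\sqrt{1+8L}\le43KL.\qquad\square$$

The next lemma passes from one deletion to many replacements. It adapts the semigroup argument of Ledoux (1994).

**Lemma 6.** *Let $1\le h\le m$, and obtain $x'$ from $x$ by resampling $h$ fixed positions. Then $\Pr[T(x)\ne T(x')]\le9\sqrt{h/m}\;E\sqrt\kappa$.*

**Proof:** Let $e(x)$ be the unit coordinate vector indexed by $T(x)$. Obtain $x^\rho$ by resampling each position independently with probability $\rho\in(0,1)$. Put
$$\Psi(\rho)=\Pr[T(x)\ne T(x^\rho)]=1-E\langle e(x),e(x^\rho)\rangle,$$
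$$D_i(x)=E[e(x^\rho)\mid x,\ i\text{ kept}]-E[e(x^\rho)\mid x,\ i\text{ resampled}].$$
Then $\Psi'(\rho)=\sum_iE\langle e(x),D_i(x)\rangle$. The average of $D_i(x)$ over $t_i$ is zero. So we may replace $e(x)$ in the $i$-th term by $e(x)-e(x^{-i})$. This vector has norm $\sqrt2$ for $\kappa$ indices and is zero for the rest.

Given $x$, the standardized indicators of resampling are orthonormal. Bessel's inequality gives $\rho(1-\rho)\sum_i\|D_i(x)\|^2\le1$. By Cauchy–Schwarz,
$$\Psi'(\rho)\le\frac{E\sqrt{2\kappa}}{\sqrt{\rho(1-\rho)}}.$$
Integrating from 0 gives $\Psi(\rho)\le\pi\sqrt{2\rho}\,E\sqrt\kappa$. By continuity this also holds at $\rho=1$.

Let $\alpha(j)$ be the probability that $T$ changes when $j$ fixed positions are resampled. Then
$$\alpha(j)=1-E\bigl\|E[e(x)\mid t_1,\dots,t_{m-j}]\bigr\|^2,$$
which is nondecreasing in $j$ by Jensen's inequality. A binomial variable with parameters $m$ and $h/m$ has median $h$. Hence $\alpha(h)\le2\Psi(h/m)$, and $2\pi\sqrt2<9$. □

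**Theorem 2.** *Let the transactions be i.i.d. from any distribution. If $x$ and $x'$ are windows of length $m$ whose end points differ by $h\le m$, then*
$$\Pr[T(x)\ne T(x')]\le400\,K\ln N\sqrt{h/m}.$$

**Proof:** The windows share $m-h$ transactions, their other transactions are independent, and $T$ ignores order. Apply Lemmas 5 and 6. □

### 4.2. Accuracy and memory consumption

In this subsection, $s>0$ is the $K$-th largest support of the distribution.

**Theorem 3.** *For every distribution, every $m=n_BR$ and every $0<\delta<1$, Algorithm 1 is $\delta$-correct.*

**Proof:** Fix an output time $\tau$. Let $\tau_0\le\tau$ be the latest time of the form $m+jh^*$. Put $n_1=\lceil2\Lambda/s\rceil$ and $n_2=\lfloor\Lambda/(2s)\rfloor$. Consider four events.

1. By time $n_1$, every itemset of support at least $s$ has occurred at least $\Lambda$ times.
2. By time $n_2$, no itemset of support at most $s$ has occurred $\Lambda$ times.
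3. By time $n_2+1$, every itemset of support at least $s/4$ has occurred at least $\Lambda/16$ times.
4. If $m>\Lambda/(2s)$, then in the window ending at $\tau_0$, itemsets of support at least $s$ have frequency above $ms/2$, and those of support below $s/4$ have frequency below $ms/2$.

A binomial variable with mean at least $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. One with mean at most $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$. So each event fails with probability at most $Ne^{-\Lambda/64}\le\delta/8$.

Assume that all four hold. At least $K$ itemsets have support at least $s$, and fewer than $K$ have larger support. Thus events 1 and 2 give $n_2<n_0\le n_1$.

If $n_0>m$, the algorithm answers exactly. Otherwise $m>\Lambda/(2s)$. By event 3, $F$ contains every itemset of support at least $s/4$. By event 4, the list computed at time $\tau_0$ is then $T$ of the window ending at $\tau_0$.

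Both $\tau$ and $\tau_0$ are multiples of $R$, so $\tau-\tau_0\le h^*-R\le h_0$. By Theorem 2, the value of $T$ differs between these two times with probability at most $\delta/2$. The total failure probability is at most $\delta$. □

**Theorem 4.** *With probability at least $1-\delta/8$, Algorithm 1 never uses more than*
$$O\left(\frac Cs\left(\min\left\{n_B,\frac{K^2\ln^2N}{\delta^2}\right\}\log(m+1)+\log N\,\ln\frac N\delta\right)\right)\ \text{bits}.$$

**Proof:** On event 1 we have $n_0\le n_1\le3\Lambda/s$. So steps 1 and 2 store at most $3\Lambda/s$ transactions. Each can be written as the list of its itemsets, in $O(C\log N)$ bits. The stopping condition can be tested by scanning them.

The first $n_0$ transactions contain at most $Cn_0$ occurrences of itemsets. Hence $|F|\le16Cn_0/\Lambda\le48C/s$.

At most $m/h^*+1$ copies of the counters are kept at a time, and $h^*\ge\max\{R,h_0\}$. Each counter has $O(\log(m+1))$ bits. The names of the itemsets, the current list and the clock fit within the stated bound. □

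### 4.3. Discussion

If $s$ is known, we obtain a fixed memory bound by running Algorithm 1 with $\delta/2$ and stopping it if it exceeds the bound of Theorem 4. On the distribution of Theorem 1, whenever the floor there is positive, the two bounds differ by a factor polynomial in $\log N$ and $\log m$. For that distribution, $\ln N\le l\ln(s_T/s)$.

For a whole stream of length $m$, no checkpoints are needed. The same pool $F$, with one exact counter per member, gives the top-$K$ list with probability at least $1-\delta/2$. Here $\delta$ affects only the length of the stored prefix, through $\ln(1/\delta)$. This is the first row of the second table in Section 2.

For $K=1$ and unrestricted transaction size, the factor $\ln N\sqrt{h/m}$ in Theorem 2 is sharp up to a constant. Take $l=1$ and the $N=2^r$ items $z\in\{0,1\}^r$. A transaction picks a uniform coordinate $i$ and a uniform bit $b$, and contains all $z$ with $z_i=b$. The most frequent item is the coordinatewise majority.

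Let $m\to\infty$ with $h/m\to\varepsilon$. The $r$ normalized margins in the two windows tend to independent pairs of normal variables with correlation $1-\varepsilon$. The winner therefore changes with limiting probability
$$1-\left(1-\frac{\arccos(1-\varepsilon)}\pi\right)^r=\Omega\bigl(\min\{1,r\sqrt\varepsilon\}\bigr).$$

The proof of Theorem 2 uses only that the functions $a_X$ take values in $\{0,1\}$. It therefore also bounds the probability that resampling changes the empirical risk minimizer of any class of $N$ classifiers under 0–1 loss.

## 5. Related work

Earlier space lower bounds for itemsets concern adversarial data. Campagna and Pagh (2010) treat the most frequent itemset of a stream. Price (2014) and Liberty et al. (2016) treat frequency sketches. For i.i.d. data, Dagan and Shamir (2018) bound the memory needed to find a planted correlation. Their difficulty lies in learning the distribution, whereas Theorem 1 holds when it is known.

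For sliding windows, exact counting needs linear space in the worst case (Datar et al., 2002), and so does reporting the majority of every window (Rohatgi, 2018). Tight or nearly tight worst-case bounds are known for approximate sums (Ben Basat et al., 2016), for windows with slack (Ben Basat et al., 2018), and for approximate heavy hitters (Feng et al., 2025). Golab et al. (2004) give window algorithms for single items with multinomial frequencies. Braverman et al. (2020) show that the majority of a whole stream of fair bits needs logarithmic memory. We know of no earlier bound that shows the dependence $K^2/\delta^2$, or a cost of $C/s$ per batch, on i.i.d. windows.

Theorem 2 belongs to the study of noise stability. Peres (2004) proves an $O(\sqrt\varepsilon)$ bound for weighted majority under noise rate $\varepsilon$. Kane (2014) proves $O(\sqrt{\varepsilon\log N})$ for one intersection of $N$ halfspaces on the cube. Summing a bound of that kind over all possible winners loses a factor of $N$.

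Rubinstein and Simma (2012) study the stability of empirical risk minimization when one example is replaced. Devroye et al. (2013) bound the one-step probability of a change of leader among independently perturbed experts by $O(\sqrt{\log N/m})$, and also treat combinatorial action sets. Adding such bounds over $h$ steps gives nothing once $h\ge\sqrt m$. Our algorithm needs $h$ proportional to $m$.

The telescoping of $\ln z_X$ over all scales in Lemma 4 is in the spirit of measured descent for metric embeddings (Krauthgamer et al., 2005).

## 6. Conclusion

For i.i.d. transactions, and in the range where Theorem 1 gives a nonzero bound, exact top-$K$ mining over a sliding window costs $(C/s)\min\{n_B,K^2/\delta^2\}$ bits up to logarithmic factors. This shows how far the per-batch storage of Wong and Fu can be reduced. It also shows that their logarithmic dependence on $1/\delta$ cannot extend to windows with many batches.

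We have not optimized constants or determined the logarithmic factors. The dependence on $K$ remains open when $l\ge2$ and $2K>C$, and also when only expected recall is required. Our upper bound does not cover distributions that change over time, or the convention that lists all ties.
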